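# Model-based bootstrap inference for Cox models after Lasso selection: a sharp dimension threshold and validity without exact selection

Claude

*Autonomous unpublished manuscript*

## Abstract

After Cox–Lasso selection, an unpenalized Cox model is often refitted to the selected variables. Schemet, Groll and Friedrich-Welz (2026a) proved that a model-based bootstrap of this refit is valid, by assuming exact selection and reducing the problem to fixed dimension. We analyze the same algorithm when the number $s^\circ$ of active covariates grows and selection may be wrong. We determine the leading error of the bootstrap explicitly, which gives a necessary and sufficient condition for its consistency. For fixed designs with leverages of order $s^\circ/n$, the bootstrap is consistent for every contrast if $s^\circ=o(n^{3/5})$, and it can fail if $s^\circ\asymp n^{3/5}$. Basic and studentized intervals are valid below this threshold, whereas Wald and percentile intervals can fail at $s^\circ\asymp n^{1/2}$. We also replace exact selection and the beta-min assumption by a condition that permits both false positives and missed weak effects.

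**Keywords:** Bootstrap; Cox regression; Increasing dimension; Leverage; Post-selection inference.

## 1 Introduction

The proportional hazards model (Cox, 1972; Andersen and Gill, 1982) is the usual starting point for regression with censored event times. When many covariates are available, analysts often choose a subset with the Lasso (Tibshirani, 1997; Huang et al., 2013) and report an unpenalized fit on that subset.

Two effects complicate inference for the reported coefficients. First, the subset depends on the outcomes (Leeb and Pötscher, 2005; Berk et al., 2013). Second, a fit with many coefficients can have a bias as large as its standard error, even if the subset is correct (Portnoy, 1988).

Most theory for Cox regression in growing dimension excludes the second effect. Bradic, Fan and Jiang (2011) prove oracle normality for $s^\circ=o(n^{1/3})$. The debiased estimator of Xia, Nan and Li (2023) requires $ps^\circ\log p=o(\sqrt n)$, and the score bootstraps of Schemet and Friedrich-Welz (2026) rest on asymptotic linearity. Ye, Zhang and Zhou (2022) study the different regime of proportional dimension with Gaussian covariates.

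In other models, resampling is known to reproduce the bias caused by many parameters. The closest result of this kind is due to Mammen (1989), who treats robust linear regression with maximal leverage $o(n^{-1/3}(\log n)^{-2/3})$. Related results concern log-linear models (Sauermann, 1989) and panel models (Higgins and Jochmans, 2024). Lin et al. (2024) show that the jackknife corrects smooth Z-estimators up to dimension about $n^{2/3}$. These results do not cover the partial likelihood, whose terms are linked through the risk sets, or resampling from an estimated baseline hazard.

Our starting point is Theorem 3.2 of Schemet, Groll and Friedrich-Welz (2026a). They apply the model-based bootstrap of Hjort (1985) to the refit, keeping the selected set fixed. They assume a beta-min condition and exact selection with probability tending to one, and then invoke a fixed-dimensional result. Their later study of unstable selection (2026b) is empirical. We strengthen their theorem in three ways, without changing the algorithm.

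1. **Exact error and sharp threshold.** The bootstrap law is asymptotically the true law shifted by an explicit amount (Theorem 3.1). If $h$ is the maximal leverage, the shift vanishes for all designs and contrasts when $nh^{5/2}\to0$, and this condition is sharp (Theorem 4.1). For $h\asymp s^\circ/n$, the threshold is $s^\circ\asymp n^{3/5}$.
2. **Inexact selection.** We characterize validity when the selected set remains random. A sufficient condition is given that needs neither exact selection nor a beta-min assumption (Theorem 3.3).
3. **Choice of interval.** We obtain the limiting coverage of the usual intervals (Corollary 3.2). The percentile interval doubles the bias, while the basic and studentized intervals remove it. For sub-Gaussian random designs, the basic interval remains valid up to $n^{3/4-\varepsilon}$ active covariates (Corollary 4.2).

Section 2 describes the procedure and Section 3 gives the theory. Section 4 treats two classes of designs, and Section 5 discusses limitations. Complete proofs of all statements not proved in the main text are in Supporting Information A, which follows the discussion.

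## 2 Methods

### 2.1 Penalized Cox regression

Products, powers and exponentials of vectors in $\mathbb R^n$ are taken entrywise. We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product. Integrals without limits run over $[0,\tau]$.

The covariates $X_1,\dots,X_n\in\mathbb R^p$ are fixed. The event times $T_i$ and censoring times $C_i$ are all independent, with
$$
\mathbb P(T_i>t)=\exp\{-e^{X_i^\top\beta^\circ}\Lambda_0(t)\},\qquad \mathbb P(C_i\ge t)=G_i(t).
$$
We observe $W_i=T_i\wedge C_i\wedge\tau$ and $\delta_i=1(T_i\le C_i\wedge\tau)$. Put $N_i(t)=\delta_i1(W_i\le t)$ and $Y_i(t)=1(W_i\ge t)$. The active set is $M^\circ=\{j:\beta_j^\circ\ne0\}$, and $s^\circ=|M^\circ|$. All these quantities may depend on $n$.

As a function of the vector of linear predictors, the log partial likelihood is
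$$
\ell(\eta)=\sum_{i=1}^n\delta_i\Big(\eta_i-\log\sum_{j:W_j\ge W_i}e^{\eta_j}\Big).
$$
The same formula is used for tied bootstrap times. The Cox–Lasso maximizes $n^{-1}\ell((X_i^\top\beta)_i)-\gamma_n\|\beta\|_1$, and $\widehat M$ is the support of its solution. Our results use only the stated properties of $\widehat M$, so the penalty may depend on the data.

### 2.2 Model-based bootstrap after Cox–Lasso variable selection

The algorithm of Schemet, Groll and Friedrich-Welz (2026a) has four steps.

1. Compute the unpenalized estimator $\widetilde\beta$ on $\widehat M$, and pad it with zeros.
2. Compute the Breslow estimator $\widehat\Lambda(t)=\sum_i\int_0^t dN_i/\sum_jY_je^{X_j^\top\widetilde\beta}$ and estimated censoring laws $\widehat G_i$.
3. Independently draw $T_i^*$ with survival function $\exp\{-e^{X_i^\top\widetilde\beta}\widehat\Lambda(t)\}$ and $C_i^*$ from $\widehat G_i$.
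4. Refit on the same set $\widehat M$ to obtain $\widetilde\beta^*$.

An estimator is set to zero if the maximizer does not exist or is not unique. We write $\mathbb P^*$ for probability given the data.

### 2.3 Confidence intervals

Let $a=a_n\ne0$ be a nonrandom contrast. Let $\widehat{\rm se}$ and $\widehat{\rm se}^*$ be the observed-information standard errors of $a^\top\widetilde\beta$ and $a^\top\widetilde\beta^*$. Denote the bootstrap $\alpha$-quantiles of $a^\top(\widetilde\beta^*-\widetilde\beta)$ and $a^\top(\widetilde\beta^*-\widetilde\beta)/\widehat{\rm se}^*$ by $q_\alpha$ and $t_\alpha$, and put $z_\alpha=\Phi^{-1}(\alpha)$.

| Interval | Definition |
|---|---|
| Wald | $a^\top\widetilde\beta\pm z_{1-\alpha/2}\,\widehat{\rm se}$ |
| Percentile | $[a^\top\widetilde\beta+q_{\alpha/2},\ a^\top\widetilde\beta+q_{1-\alpha/2}]$ |
| Basic | $[a^\top\widetilde\beta-q_{1-\alpha/2},\ a^\top\widetilde\beta-q_{\alpha/2}]$ |
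| Studentized | $[a^\top\widetilde\beta-t_{1-\alpha/2}\,\widehat{\rm se},\ a^\top\widetilde\beta-t_{\alpha/2}\,\widehat{\rm se}]$ |

## 3 Theoretical justification

We first treat a selected set that is asymptotically nonrandom, and then a set that remains random. Both results use the following population quantities. With $\eta_i=X_i^\top\beta^\circ$ and $\Lambda=\Lambda_0$, put
$$
y_i(t)=e^{\eta_i}G_i(t)\exp\{-e^{\eta_i}\Lambda(t-)\},\qquad S=\mathbf 1^\top y,\qquad \pi=y/S,
$$
$$
w=\int y\,d\Lambda,\qquad \dot w=\int y(1-e^{\eta}\Lambda)\,d\Lambda,\qquad A=\operatorname{diag}(w)-\int y\pi^\top d\Lambda .
$$
For a variable set $M$, let $\mathbf X_M$ be the design matrix with centered columns. The information matrix is $I_M=\mathbf X_M^\top A\mathbf X_M$. Put $R_M=\mathbf X_MI_M^{-1}\mathbf X_M^\top$, let $r_M\in\mathbb R^n$ be its diagonal, and define
$$
g_M=y\,r_M\big(e^{\eta}\Lambda-\tfrac12\big),\qquad
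\phi_M=\int\big(g_M-\pi\mathbf 1^\top g_M\big)\,d\Lambda,\qquad b_M=R_M\phi_M .
$$
The vector $b_M$ is the leading bias of the fitted linear predictors caused by the dimension.

For a contrast supported in $M$, put $x_M=\mathbf X_MI_M^{-1}a_M$ and $\sigma_M^2=a_M^\top I_M^{-1}a_M$. Define
$$
B_M=\frac{x_M^\top(\phi_M-\frac12wb_M^2)}{\sigma_M},\qquad
D_M=\frac{x_M^\top(\dot w\,b_M^2)}{\sigma_M}.
$$
We will see that $B_M$ is the standardized bias of the refit, and that $D_M$ is the part of it that the bootstrap misses. The standardized errors are
$$
Q_n=a^\top(\widetilde\beta-\beta^\circ)/\sigma_{\widehat M},\qquad
Q_n^*=a^\top(\widetilde\beta^*-\widetilde\beta)/\sigma_{\widehat M}.
$$

Let $\mathcal M_n$ be a nonrandom family of sets, each containing the support of $a$, such that $\mathbb P(\widehat M\in\mathcal M_n)\to1$. We impose the following conditions, with constants $K$ and $\varepsilon>0$.

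**(C1) Model.** The function $\Lambda_0$ is continuous, $K^{-1}\le\Lambda_0(\tau)\le K$, $\max_i|X_i^\top\beta^\circ|\le K$ and $\min_iG_i(\tau)\ge K^{-1}$.

**(C2) Leverage.** For each $M\in\mathcal M_n$, the matrix $(\mathbf 1,\mathbf X_{M\cup M^\circ})$ has full column rank. The diagonal entries of its hat matrix are at most $h=h_n\le n^{-1/4-\varepsilon}$.

**(C3) Censoring plug-in.** $(1+\sqrt n\,h)\max_i\sup_{t\le\tau}|\widehat G_i(t)-G_i(t)|\to_p0$.

**(C4) Bias of the fitted values.** $\kappa_n:=\sqrt n\,h\max_{M\in\mathcal M_n}\|b_M\|_\infty\le K$.

Under covariate-independent censoring, the Kaplan–Meier estimator has uniform error $O_p(n^{-1/2})$ (Andersen et al., 1993, Section IV.3), so it satisfies (C3). Conditions (C1) and (C2) imply, as shown in Section A.1, that
$$
|B_M|\lesssim\sqrt n\,h+\kappa_n,\qquad |D_M|\lesssim\kappa_n\lesssim nh^{5/2}. \tag{1}
$$
Thus (C4) is automatic when $h=O(n^{-2/5})$.

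### 3.1 Model-based bootstrap validity in growing dimension

**Theorem 3.1 (Exact bootstrap error).** *Let $\mathcal M_n=\{M\}$ with $M=M_n\supseteq M^\circ$, and assume (C1)–(C4). For every sequence of contrasts supported in $M$,*
$$
\sup_x|\mathbb P(Q_n\le x)-\Phi(x-B_M)|\to0,\qquad
\sup_x|\mathbb P^*(Q_n^*\le x)-\Phi(x-B_M+D_M)|\to_p0 .
$$
*Consequently,*
$$
\sup_x\Big|\mathbb P^*\{\sqrt n\,a^\top(\widetilde\beta^*-\widetilde\beta)\le x\}-\mathbb P\{\sqrt n\,a^\top(\widetilde\beta-\beta^\circ)\le x\}\Big|
=2\Phi(|D_M|/2)-1+o_p(1).
$$
*The bootstrap is therefore consistent if and only if $D_M\to0$. In particular, it is consistent for all contrasts if $nh^{5/2}\to0$.*

*Proof sketch.* The complete proof is in Sections A.1–A.5.

(i) *Expansion.* We expand the fitted predictors to third order, uniformly over a class of laws that contains the discrete bootstrap laws. The third-order terms have means of fourth order, so only the linear term and $B_M$ remain.

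(ii) *Plug-in error.* The bootstrap evaluates the bias at the fitted predictors. Their random error averages out. Their systematic error $b_M$ changes the information weights by $\dot wb_M$, and this produces $D_M$. ∎

For a fixed number of bounded active covariates with a nondegenerate Gram matrix, $h=O(1/n)$. Taking $M=M^\circ$ then recovers the conclusion of Schemet, Groll and Friedrich-Welz (2026a) under (C1). If $h\lesssim s^\circ/n$, the same conclusion now holds for all $s^\circ=o(n^{3/5})$, even when $|B_M|\to\infty$.

**Corollary 3.2 (Coverage).** *Let $\mathcal C(\mu)=\Phi(z_{1-\alpha/2}-\mu)-\Phi(-z_{1-\alpha/2}-\mu)$. Under the conditions of Theorem 3.1, the Wald, percentile and basic intervals have coverage*
$$
\mathcal C(B_M)+o(1),\qquad \mathcal C(2B_M-D_M)+o(1),\qquad \mathcal C(D_M)+o(1),
$$
*respectively. The studentized interval has coverage $1-\alpha+o(1)$ if $\kappa_n\to0$ and $h\le n^{-1/3-\varepsilon}$, and in particular if $nh^{5/2}\to0$.*

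### 3.2 Extension to inexact Cox–Lasso selection

We now let $\mathcal M_n$ contain many sets, including sets that miss active variables. The signal omitted by $M$ is $o_M=\mathbf X_{M^\circ\setminus M}\beta^\circ_{M^\circ\setminus M}$. We measure the complexity of selection by
$$
\omega_n=\log|\mathcal M_n|+\max_{M\in\mathcal M_n}\|o_M\|_2^2 .
$$
The linear part of the refit is
$$
L_M=\frac{x_M^\top(U+Ao_M)}{\sigma_M},\qquad
U=\sum_i\int(e_i-\pi)\,(dN_i-Y_ie^{\eta_i}d\Lambda_0).
$$

**Theorem 3.3 (Validity without exact selection).** *There is $\nu=\nu(\varepsilon)>0$ such that, under (C1)–(C4) and $\omega_n\le n^\nu$,*
$$
Q_n=L_{\widehat M}+B_{\widehat M}+o_p(1),\qquad
\sup_x|\mathbb P^*(Q_n^*\le x)-\Phi(x-B_{\widehat M}+D_{\widehat M})|\to_p0. \tag{2}
$$
*Moreover, the following hold.*

*(a) The one-sided basic confidence bounds for $a^\top\beta^\circ$ have asymptotically nominal coverage at every level if and only if $L_{\widehat M}+D_{\widehat M}\Rightarrow N(0,1)$.*

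*(b) Let $M_0$ be the intersection of the sets in $\mathcal M_n$. The condition in (a) holds if $\kappa_n\to0$ and*
$$
\omega_n\max_{M\in\mathcal M_n}\Big(\frac{\sigma^2_{M\cup M^\circ}}{\sigma^2_{M_0}}-1\Big)\to0. \tag{3}
$$
*The basic interval then has limiting coverage $1-\alpha$. So does the studentized interval if $h\le n^{-1/3-\varepsilon}$.*

*Proof sketch.* The complete proof is in Section A.5. The expansion behind Theorem 3.1 fails with probability $O(e^{-2n^\nu})$, so it holds for all $M\in\mathcal M_n$ at once. Condition (3) makes $L_M-L_{M_0}$ uniformly negligible. ∎

Exact selection is the case $\omega_n=0$, in which (3) is trivial. In general, (3) says that the variables whose selection is uncertain add little to the variance of the contrast. The selection rule may choose among them in any way.

Arguing uniformly over candidate models follows Berk et al. (2013). That an asymptotically nonrandom Lasso set can justify naive inference without being the true set was observed for linear regression by Zhao, Witten and Shojaie (2021).

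## 4 Examples

### 4.1 Fixed designs at the threshold

**Theorem 4.1 (Sharpness).** *Let $\vartheta=1/2$ or $\vartheta\in[3/5,3/4)$. Along a sequence of sample sizes, there are models with $s^\circ\asymp n^\vartheta$ and $h\asymp s^\circ/n$ that satisfy (C1)–(C4) with $\widehat M=M^\circ$ and have the following properties for the first coefficient.*

*(a) If $\vartheta\in[3/5,3/4)$, then $D_{M^\circ}$ has a positive limit. The bootstrap is inconsistent and the basic interval undercovers.*

*(b) If $\vartheta=1/2$, then $D_{M^\circ}\to0$ and $B_{M^\circ}$ has a positive limit. The Wald and percentile intervals undercover.*

Thus neither $nh^{5/2}\to0$ nor $\kappa_n\to0$ can be weakened to boundedness, even with perfect selection.

*Proof.* Let $k\to\infty$ be even, and let $N\sim k^{1/(1-\vartheta)}$ be a multiple of $k$. Put $k'=\lceil N^2/k^4\rceil$ in case (a) and $k'=k$ in case (b). Then $k\lesssim k'=o(N)$.

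Take three groups of sizes $N$, $N$ and $k'$. On these groups, the first covariate $\chi$ takes the values
$$
N^{-1/2},\qquad -N^{-1/2}-\sqrt{k'}/N,\qquad (k')^{-1/2}.
$$
Split the first group into blocks of size $k$. For each block, add a covariate that equals $1$ on half of the block, $-1$ on the other half and $0$ elsewhere. All columns are centered and mutually orthogonal. Also $\|\chi\|_2^2\to3$ and $\sum_i\chi_i^3\sim(k')^{-1/2}$.

Let $P_0$ be the projector onto the span of these columns. Its diagonal is
$$
d=k^{-1}1_{\text{group 1}}+\chi^2/\|\chi\|_2^2,
$$
so $h\asymp1/k$. The vector $d$ is orthogonal to the block covariates, and $\chi^\top d\sim\sqrt N/k$.

Take $\Lambda_0(t)=t$ and $C_i=\tau=2$, so that the Kaplan–Meier plug-in is exact. First let $\beta^\circ=0$, with $M$ the set of all columns. Then $y_i(t)=e^{-t}$, and all entries of $w$ and $\dot w$ equal $w_0=1-e^{-2}$ and $2e^{-2}$, respectively. Further, $R_M=P_0/w_0$. With
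$$
c_0=\int_0^2e^{-t}(t-\tfrac12)\,dt=\tfrac12-\tfrac52e^{-2}>0,
$$
we obtain
$$
b_M=\frac{c_0}{w_0^2}P_0d=\lambda_n\chi,\qquad
\lambda_n\sim\frac{c_0\sqrt N}{3w_0^2k},\qquad
\frac{x_M}{\sigma_M}=\frac{\chi}{\sqrt{w_0}\,\|\chi\|_2}.
$$
It follows that
$$
\kappa_n\asymp\frac{N}{k^2\sqrt{k'}},\qquad
D_M\sim\frac{2e^{-2}c_0^2}{9w_0^4\sqrt{3w_0}}\,\frac{N}{k^2\sqrt{k'}},\qquad
B_M=\frac{c_0+o(1)}{w_0\sqrt{3w_0}}\,\frac{\sqrt N}{k}+O(\kappa_n).
$$
In case (a), $N/(k^2\sqrt{k'})\to1$. In case (b), this ratio tends to zero and $\sqrt N/k\to1$.

For each $n$, these quantities are continuous in $\beta^\circ$. We may therefore make all coefficients nonzero without changing the limits. Then $M=M^\circ$ and $s^\circ=N/k+1\asymp n^\vartheta$. Theorem 3.1 and Corollary 3.2 complete the proof. ∎

The failures at $\vartheta=1/2$ and $\vartheta=3/5$ do not depend on weak signals. By Lemma A.4(a), any $\beta^\circ$ with $\max_i|X_i^\top\beta^\circ|\to0$ changes $b_M$ by $o(\sqrt n\,h)$ and $b_M^2$ by $o(nh^{5/2})$ in Euclidean norm. The limits are then unchanged. For example, with columns scaled to norm $\sqrt n$, every coefficient may equal $n^{-2/5}\gg\sqrt{\log p/n}$.

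### 4.2 Random designs

In the example above, the bias of the fitted values is concentrated on a small group. Independent light-tailed covariates prevent this concentration.

**Corollary 4.2.** *For each $\varepsilon\in(0,1/4]$ there is $\nu'>0$ with the following property. Let the $X_i$ be i.i.d. and centered, with covariance eigenvalues in $[K^{-1},K]$ and $\|v^\top X_i\|_{\psi_2}\le K\|v\|_2$ for all $v$. Assume that (C1) holds almost surely and that the censoring plug-in has uniform error $O_p(n^{-1/4})$.*

*Let $M_0$ contain the support of $a$, with $|M_0|\le n^{3/4-\varepsilon}$. Let $d_n\ge1$ satisfy $d_n\log(p+1)\le n^{\nu'}$. Suppose that:*

1. *the covariates outside $M_0$ are independent of those in $M_0$, and $G_i=G(\cdot\mid X_{i,M_0})$;*
2. *$|M^\circ\setminus M_0|\le d_n$ and $n\|\beta^\circ_{M^\circ\setminus M_0}\|_2^2\le n^{\nu'}$;*
3. *$\mathbb P(M_0\subseteq\widehat M,\ |\widehat M\setminus M_0|\le d_n)\to1$.*

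*Then the basic interval has limiting coverage $1-\alpha$.*

The proof is in Section A.6. The assumptions allow active coefficients of order $n^{-1/2}$, which cannot be selected consistently.

## 5 Discussion

The model-based bootstrap remains valid after the centered normal approximation has failed, because it reproduces the bias of the Cox refit. To benefit from this, one should use the basic or the studentized interval. By Corollary 3.2, the percentile interval can cover less often than the Wald interval.

The exponent $3/5$ lies below Mammen's exponent $2/3$ for robust linear regression. In a location model, the law of the estimation error does not depend on the regression parameter. In the Cox model, biased fitted values change the information carried by each bootstrap observation, and $D_M$ measures the effect of that change.

Several limitations remain.

- The necessary and sufficient conditions are established within the regime (C1)–(C4).
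- We do not prove that $3/4$ is optimal for i.i.d. designs, and we treat the studentized interval only for $h\le n^{-1/3-\varepsilon}$.
- The exponent $\nu$ has not been optimized, and the conditions on $\widehat M$ are not derived for particular tuning rules.
- Coverage is not conditional on the selected set, and finite-sample behavior has not been studied here.

## Supporting Information A: Proofs

The general plan, a stochastic expansion controlled by leverage, follows Mammen (1989). Until Section A.5 we fix $M$ and drop it from the notation. Let $V$ be the column space of $\mathbf X_M$, and let $P$ be the hat matrix in (C2). Thus $P\mathbf 1=\mathbf 1$ and $1/n\le h\le n^{-1/4}$. Put
$$
\rho=h^{1/4}+\sqrt n\,h^2 .
$$

### A.1 Preliminaries

**Admissible laws.** Call $\theta=(\eta,\Lambda,G_1,\dots,G_n)$ *admissible* if it satisfies the bounds in (C1), except that $\Lambda$ may have jumps of size at most $K/n$. Data under $\theta$ are generated as in Section 2.1, with predictors $\eta_i$. The definitions of Section 3 apply to every admissible law. The constant $K$ may be enlarged when needed.

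We have $y_i\asymp1$ and $S\asymp n$. For $x\perp\mathbf 1$,
$$
x^\top Ax=\int\min_{c}\sum_iy_i(x_i-c)^2\,d\Lambda\asymp\|x\|_2^2 .
$$
Hence $0\preceq R\preceq CP$, $RAx=x$ for $x\in V$, and $\sigma_M\asymp\|x_M\|_2$. It follows that
$$
\begin{gathered}
|R_{ij}|+\sum_kR_{ik}^2+\|R\circ R\|+\|\phi\|_\infty\lesssim h,\qquad \|b\|_2\lesssim\sqrt n\,h,\\
\|x\|_\infty\le\sqrt h\,\|x\|_2\quad\text{if }Px=x.
\end{gathered}\tag{A1}
$$
Together with $\|b^2\|_2\le\|b\|_\infty\|b\|_2$, this proves (1).

**Martingales.** The cumulative hazard $\Lambda_i$ of $T_i$ has jumps $1-\exp(-e^{\eta_i}\Delta\Lambda)$. Therefore $d\Lambda_i=\{1+O(1/n)\}e^{\eta_i}d\Lambda$. The processes $\xi_i(t)=N_i(t)-\int_0^tY_i\,d\Lambda_i$ are independent bounded martingales. Write $\xi=\xi(\tau)$, and let the subscript $+$ denote summation over $i$. Put
$$
Z_i(t)=e^{\eta_i}Y_i(t),\qquad \zeta=Z-y,\qquad \widehat S=\mathbf 1^\top Z,\qquad U=\xi-\int\pi\,d\xi_+ .
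$$
Then $\mathbb E\zeta=0$. Since $\xi_i(t-)=-\Lambda_i(t-)$ on $\{Y_i(t)=1\}$, the martingale property gives
$$
\mathbb E\xi_i^2=w_i+O(1/n),\qquad \mathbb E\{Z_i(t)\xi_i\}=-y_i(t)e^{\eta_i}\Lambda(t)+O(1/n). \tag{A2}
$$

For $x=Px\perp\mathbf 1$, the variable $x^\top U=\sum_i\int(x_i-\pi^\top x)\,d\xi_i$ is a sum of independent centered terms. They are bounded by $C(|x_i|+\|x\|_2/\sqrt n)$, and the total variance is $\{1+O(1/n)\}x^\top Ax$. Thus $x^\top U$ is sub-Gaussian with parameter $C\|x\|_2$. The Berry–Esseen theorem gives
$$
\sup_t\big|\mathbb P\{x^\top U\le t(x^\top Ax)^{1/2}\}-\Phi(t)\big|\lesssim\sqrt h. \tag{A3}
$$

**Stochastic orders.** Let $\nu>0$ be small; it is chosen in Section A.5. Write $X\prec\lambda$, or $X=O_\prec(\lambda)$, if
$$
\|X\|_{L^q}\le C(qn^\nu)^c\lambda\quad\text{for all }q\ge2,
$$
where $c$ is an absolute constant and $C$ depends only on $K$ and $\nu$. A vector is $O_2(\lambda)$ if its Euclidean norm is $\prec\lambda$. A bound "on $\Omega$" refers to $X1_\Omega$. All bounds are uniform in $\theta$, $t$ and nonrandom vectors $z$.

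This notation respects finite sums, products, expectations, integration against $d\Lambda$ and maxima over $n$ indices. For maxima, use $q\ge\log n$. By Markov's inequality,
$$
X\prec\lambda\quad\Longrightarrow\quad |X|\lesssim n^{2c\nu}\lambda\ \text{ with probability at least }1-e^{-2n^\nu}. \tag{A4}
$$

**Standard inequalities.** Put $O_k=(T_k,C_k)$. The superscript $[k]$ means that $O_k$ is replaced by an independent copy. A vector $\alpha$ is *local* if each $\alpha_i$ is a function of $O_i$ bounded by $C$.

**(I1)** For $q\ge2$ and a function $X$ of the observations,
$$
\|X-\mathbb EX\|_{L^q}\le C\sqrt q\,\Big\|\Big\{\sum_k(X-X^{[k]})^2\Big\}^{1/2}\Big\|_{L^q}
$$
(Boucheron et al., 2005, Theorem 2).

**(I2)** Let $E_i$ be independent centered symmetric $n\times n$ matrices with $E_i^2\preceq F_i$, where the $F_i$ are nonrandom. Then
$$
\mathbb P\Big(\Big\|\sum_iE_i\Big\|\ge t\Big)\le2n\exp\Big\{-t^2\Big/\Big(8\Big\|\sum_iF_i\Big\|\Big)\Big\}
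$$
(Tropp, 2012, Theorem 1.3). Since $\sum_i(Pe_ie_i^\top P)^2\preceq hP$, every centered local $\alpha$ satisfies $\|P\operatorname{diag}(\alpha)P\|\prec\sqrt h$.

**(I3)** We have $\sup_t|z^\top\zeta(t)|\prec\|z\|_2$ and $\sup_t|\xi_+(t)|\prec\sqrt n$. For the first bound, symmetrize and order the $W_i$, so that the process becomes a sequence of Rademacher partial sums. Both bounds then follow from the inequalities of Doob and Hoeffding. Taking $z=Pe_i$ gives $\sup_t\|P\zeta(t)\|_2\prec\sqrt{nh}$.

**(I4)** For functions of bounded variation, $|\int f\,dD|\lesssim(\|f\|_\infty+\operatorname{TV}(f))\|D\|_\infty$.

### A.2 Polynomial terms

For a random vector $v$, let $J(v)$ be the matrix with columns $v-v^{[k]}$. Let $\langle v\rangle$ be the sum of $\|v\|_\infty$ and the largest Euclidean norm of a row of $J(v)$.

**Lemma A.1.**

*(a) If $\|J(v)\|\prec\lambda$, then $z^\top(v-\mathbb Ev)\prec\lambda\|z\|_2$. If also $v=Pv$, then $\langle v-\mathbb Ev\rangle\prec\sqrt h\,\lambda$.*

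*(b) $\langle uv\rangle\le\langle u\rangle\langle v\rangle$ and $\|J(uv)\|\le\langle u\rangle\|J(v)\|+\langle v\rangle\|J(u)\|$.*

*(c) If $\alpha$ is local and centered, $u=Pu$ is centered and $\|J(u)\|\prec\lambda$, then $\|PJ(\alpha u)\|\prec\sqrt h\,\lambda$.*

*Proof.* Part (a) follows from (I1), with $z=Pe_i$ for the second claim. For (b), use
$$
J(uv)=\operatorname{diag}(u)J(v)+\operatorname{diag}(v)J(u)-J(u)\circ J(v).
$$
By Cauchy–Schwarz, $\|E\circ F\|$ is at most the largest row norm of $E$ times the largest column norm of $F$. This gives the bound on $\|J(uv)\|$, and taking row norms in the identity gives the bound on $\langle uv\rangle$. The same identity yields
$$
\|PJ(\alpha u)\|\le\|P\operatorname{diag}(\alpha)P\|\,\|J(u)\|+C\langle u\rangle .
$$
Part (c) now follows from (I2) and (a). ∎

In this section and the next, assume
$$
\|b\|_\infty\le Kh^{1/4},\qquad\|b\|_4\le K. \tag{A5}
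$$
Put $\mu(t)=\pi^\top b-\mathbf 1^\top g/S$, which is nonrandom and $O(h)$. Define
$$
\begin{aligned}
u_1&=R\xi,\qquad v_2(t)=-\zeta u_1-\tfrac12Zu_1^2,\qquad u_2=R\int(v_2-\mathbb Ev_2)\,d\Lambda,\\
v_3(t)&=-\zeta(b+u_2)-Z\{u_1(b+u_2)+\tfrac16u_1^3\},\qquad v_4(t)=\mu(\zeta+Zu_1),\\
u_3&=R\int\{v_3+v_4-\mathbb E(v_3+v_4)\}\,d\Lambda .
\end{aligned}
$$

**Lemma A.2.**

*(a) $\|J(u_1)\|\lesssim1$, and $\|PJ(v_j)\|\prec h^{1/4}$ for $j=2,3,4$.*

*(b) $\|u_1\|_\infty\prec\sqrt h$, $\|u_2\|_\infty\prec h$, $\|u_3\|_\infty\prec h^{3/4}$ and $\|u_3\|_2\prec\sqrt n\,h^{3/2}$.*

*(c) $\|\mathbb Ev_2-g\|_2+\|\mathbb Ev_3\|_2+\|\mathbb Ev_4\|_2\prec\rho$.*

*Proof.* We apply Lemma A.1 repeatedly. Since $J(u_1)=RJ(\xi)$ is bounded, $\langle u_1\rangle\prec\sqrt h$. Hence $\|PJ(v_2)\|\prec\sqrt h$, $\|J(u_2)\|\prec\sqrt h$ and $\langle u_2\rangle\prec h$.

Each of $\zeta u_2$, $Zu_1u_2$, $Zu_1^3$ and $v_4$ then satisfies $\|PJ(\cdot)\|\prec h$. Their contributions to $u_3$ have sup norm $\prec h^{3/2}$. The remaining terms $\zeta b$ and $Zu_1b$ satisfy $\|J(\cdot)\|\prec\|b\|_\infty$. By (I2) and the bound on $u_1$,
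$$
\|P(\zeta b)\|_2+\|Zu_1b\|_2\prec\sqrt h\,\|b\|_2 .
$$
This proves (a) and (b).

For (c), write $u_{1i}=R_{ii}\xi_i+u'$. The variable $u'$ is centered and independent of $O_i$. Its second moment is $O(h)$, and its third moment is $O(\sum_j|R_{ij}|^3)=O(h^2)$. Therefore
$$
\begin{gathered}
\mathbb E(Z_iu_{1i})=R_{ii}\mathbb E(Z_i\xi_i)=O(h),\qquad \mathbb E(Z_iu_{1i}^3)=O(h^2),\\
\mathbb E(Z_iu_{1i}^2)=y_i\{R\operatorname{diag}(w)R\}_{ii}+O(h^2).
\end{gathered}
$$
The matrix $\Pi=\operatorname{diag}(w)-A$ is positive semidefinite with bounded trace, and $R\operatorname{diag}(w)R=R+R\Pi R$. The diagonal entries of $R\Pi R$ are nonnegative, are $O(h)$ and have a bounded sum. Their Euclidean norm is thus $O(\sqrt h)$. With (A2), this proves the claim for $v_2$.

The displayed moments also handle $v_4$ and the terms of $v_3$ that do not contain $u_2$. It remains to show that
$$
\mathbb E(\zeta_iu_{2i})\prec h^2,\qquad \mathbb E(Z_iu_{1i}u_{2i})\prec h^2. \tag{A6}
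$$
For a centered local $\alpha$ and any fixed time, let $\Gamma_{jk}=\mathbb E(\alpha_kv_{2j})$. Then $\Gamma_{jj}=O(h)$. For $j\ne k$, independence gives
$$
\Gamma_{jk}=-\tfrac12R_{jk}^2\,y_j\,\mathbb E(\alpha_k\xi_k^2)-R_{jj}R_{jk}\,\mathbb E(Z_j\xi_j)\,\mathbb E(\alpha_k\xi_k).
$$
By (A1), $\|\Gamma\|\lesssim h$ and
$$
|(R\Gamma)_{ii}|\lesssim h^2+\sum_j|R_{ij}|^3+h\sum_jR_{ij}^2\lesssim h^2,\qquad |(R\Gamma R)_{ii}|\lesssim h^2 .
$$
Now $(R\Gamma)_{ii}=\mathbb E\{\alpha_i(Rv_2)_i\}$. Taking $\alpha=\zeta(t)$ and integrating over the time argument of $v_2$ gives the first part of (A6). Taking $\alpha=\xi$ in the bound for $R\Gamma R$ gives $\mathbb E(u_{1i}u_{2i})=O(h^2)$.

Finally, let $d=u_1-u_1^{[i]}\in V$, so that $\|d\|_2\lesssim\sqrt h$ and $|d_i|\lesssim h$. We have
$$
v_2-v_2^{[i]}=-\zeta d-\tfrac12Zd\,(u_1+u_1^{[i]})+e_i\,O_\prec(\sqrt h).
$$
After multiplication by $P$, each term is $O_2(h)$. Thus $u_{2i}-u_{2i}^{[i]}\prec h^{3/2}$ by (A1). Since $\zeta_i$ is centered and independent of the resampled vectors,
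$$
\mathbb E(\zeta_iu_{1i}u_{2i})=\mathbb E\big[\zeta_i\{d_iu_{2i}+u_{1i}^{[i]}(u_{2i}-u_{2i}^{[i]})\}\big]\prec h^2 .
$$
As $Z_i=y_i+\zeta_i$, this completes (A6). ∎

### A.3 Expansion of the refit

Let $F(u)$ and $-H(u)$ be the gradient and the Hessian of $u\mapsto\ell(\eta+u)$.

**Proposition A.3.** *Let $\theta$ be admissible and satisfy (A5). Let $o=Po$ be nonrandom with $\|o\|_2\le n^\nu$, where $\nu$ is below a sufficiently small absolute constant. There is an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim e^{-2n^\nu}$ on which $\widehat S(\tau)\ge S(\tau)/2$ and $\ell(\eta+\cdot)$ has a unique maximizer $\widehat u$ in $V-o$. On $\Omega$,*
$$
z^\top\big\{\widehat u+o-R(U+Ao)-b+\tfrac12R(wb^2)\big\}\prec\rho\|z\|_2, \tag{A7}
$$
$$
z^\top(\widehat u-b)\prec\|z\|_2,\qquad\|\widehat u-b\|_\infty\prec\sqrt h,\qquad\|\widehat\Lambda-\Lambda\|_\infty\prec n^{-1/2}+h, \tag{A8}
$$
$$
\|P\{H(\widehat u)-A\}P\|\le C\|b\|_\infty+O_\prec(\sqrt h). \tag{A9}
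$$
*Here $\widehat\Lambda$ is the Breslow estimator for the predictors $\eta+\widehat u$.*

*Proof.* Put $u=u_1+b+u_2+u_3\in V$ and $f=e^u-1$. We work on the event that $\widehat S(\tau)\ge S(\tau)/2$ and $\|u\|_\infty\le1/2$. It has the required probability by (I3), Lemma A.2 and (A4). We shrink it in Step 4.

*Step 1: score and Hessian at zero.* Let $\widehat\Lambda^0(t)=\int_0^tdN_+/\widehat S$. Then $\widehat\Lambda^0-\Lambda=\int_0^\cdot d\xi_+/\widehat S+O(1/n)$. By (I3) and (I4),
$$
\|\widehat\Lambda^0-\Lambda\|_\infty\prec n^{-1/2}. \tag{A10}
$$
With $\widehat\pi=Z/\widehat S$, we have $F(0)=\sum_i\int(e_i-\widehat\pi)\,dN_i$. Its compensator has entries $O(1/n)$. Hence
$$
F(0)-U=-\int(\widehat\pi-\pi)\,d\xi_++O_2(n^{-1/2}).
$$
We may multiply the integrand by the predictable indicator of $\{\widehat S(t)\ge S(\tau)/2\}$. Since $\widehat\pi-\pi=\zeta/\widehat S+y(1/\widehat S-1/S)$, (I3) then gives $\sup_t|e_i^\top P(\widehat\pi-\pi)|\prec\sqrt h/n$.

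The Burkholder–Davis–Gundy inequalities compare the $L^q$ norms of the supremum of a martingale and of the root of its quadratic variation, with constants polynomial in $q$. They give $[\xi_+]_\tau^{1/2}\prec\sqrt n$. Applied again, they show that each entry of $P\int(\widehat\pi-\pi)\,d\xi_+$ is $\prec\sqrt{h/n}$. Thus
$$
PF(0)=PU+O_2(\sqrt h),\qquad U-\xi=O_2(1), \tag{A11}
$$
where the second bound follows from (I3) and (I4).

Next,
$$
H(0)=\operatorname{diag}\Big(\int Z\,d\widehat\Lambda^0\Big)-\int\frac{ZZ^\top}{\widehat S}\,d\widehat\Lambda^0 .
$$
By (A10) and (I4), applied entrywise, replacing $\widehat\Lambda^0$ by $\Lambda$ costs $O_\prec(n^{-1/2})$ in operator norm. Apply (I2) to $\int\zeta\,d\Lambda$ in the first term. In the second, use $P\zeta=O_2(\sqrt{nh})$ and $\widehat S-S\prec\sqrt n$. This gives $\|P\{H(0)-A\}P\|\prec\sqrt h$.

The quadratic form of $H(x)$ is a sum of weighted risk-set variances. Therefore $e^{-2\|x\|_\infty}H(0)\preceq H(x)\preceq e^{2\|x\|_\infty}H(0)$. Since $\|H(0)\|\lesssim1$, we obtain, simultaneously for all $\|x\|_\infty\le1$,
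$$
\|P\{H(x)-A\}P\|\le C\|x\|_\infty+O_\prec(\sqrt h). \tag{A12}
$$

*Step 2: Taylor expansion.* We claim that
$$
f-u=\tfrac12u_1^2+u_1(b+u_2)+\tfrac16u_1^3+\tfrac12b^2+O_2(\rho).
$$
The omitted quadratic terms $bu_2$, $u_2^2$, $u_1u_3$, $u_2u_3$ and $u_3^2$ are $O_2(\sqrt n\,h^2)$ by Lemma A.2. For the last omitted quadratic term,
$$
\|bu_3\|_2\le\|b\|_4(\|u_3\|_\infty\|u_3\|_2)^{1/2}\prec(h^{1/4}\sqrt n\,h^2)^{1/2}\le\rho .
$$
Entrywise, $|u^3-u_1^3|\lesssim|u-u_1|\{u_1^2+(u-b)^2+b^2\}$ and $u^4\lesssim(u-b)^4+b^4$. Both are $O_2(\rho)$, by (A5) and
$$
\|u-b\|_\infty\prec\sqrt h,\qquad\|u-u_1\|_2\prec\sqrt n\,h,\qquad\|u-u_1\|_\infty\prec h^{1/4}.
$$
This proves the claim. The same bounds give $f=O_2(\sqrt{nh})$ and $f-u_1=O_2(\sqrt n\,h)$.

By (I2), $P(\zeta u_3)=O_2(\sqrt n\,h^2)$. Applying (I3) to each coordinate gives
$$
\|P(\zeta b^2)\|_2^2\prec\sum_{i,j}P_{ji}^2b_i^4\lesssim h .
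$$
Since $Zf-yu=\zeta u+Z(f-u)$, we conclude that
$$
P(Zf-yu)=P\big(-v_2-v_3+\tfrac12yb^2\big)+O_2(\rho). \tag{A13}
$$

Let $\widetilde m(t)=Z^\top f/S$, and take the inner product of (A13) with $\mathbf 1/S$. Lemmas A.1(a) and A.2 give $\mathbf 1^\top(v_2+v_3-g)\prec\sqrt n\,\rho$ and $\pi^\top(u-b)\prec n^{-1/2}$. Also $y^\top b^2\lesssim nh^2\le\sqrt n\,\rho$. Hence
$$
\widetilde m=\pi^\top u-\mathbf 1^\top g/S+O_\prec(\rho/\sqrt n)=\mu+O_\prec(n^{-1/2}). \tag{A14}
$$

*Step 3: the score at $u$.* With $m=Z^\top f/\widehat S$, we have the exact identity
$$
F(u)=F(0)+\int\Big\{-Zf+(1+f)Z\frac{m}{1+m}\Big\}\,d\widehat\Lambda^0 .
$$
The supremum and the total variation of the $i$th integrand are $O(|f_i|+\|f\|_2/\sqrt n)$. By (A10) and (I4), replacing $\widehat\Lambda^0$ by $\Lambda$ costs $O_2(\sqrt h)$. By (A14) and (I3), $m/(1+m)=\widetilde m+O_\prec(n^{-1}+h^2)$. Replacing this ratio by $\widetilde m$ therefore costs $O_2(\rho)$.

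Write $(1+f)Z\widetilde m=y\widetilde m+\zeta\widetilde m+Zf\widetilde m$. By (A14) and the bounds on $P\zeta$, $f$ and $f-u_1$,
$$
y\widetilde m=y\pi^\top u-\pi\mathbf 1^\top g+O_2(\rho),\qquad P(\zeta\widetilde m+Zf\widetilde m)=Pv_4+O_2(\rho).
$$
Combining this with (A11) and (A13) yields
$$
RF(u)=RU-RAu+R\int(v_2+v_3+v_4-\pi\mathbf 1^\top g)\,d\Lambda-\tfrac12R(wb^2)+O_2(\rho).
$$
By Lemma A.2(c), the term containing the integral equals $b+u_2+u_3+O_2(\rho)$. Since $RAu=u$,
$$
RF(u)=R(U-\xi)-\tfrac12R(wb^2)+O_2(\rho)=O_2(1). \tag{A15}
$$

*Step 4: the exact maximizer.* Let $\lambda=C'(1+\|RF(u)\|_2+\|o\|_2)\prec1$, with $C'$ large. By (A4), we may add to $\Omega$ the requirement $\sqrt h\,\lambda\le1/2$. Then (A12) gives
$$
\epsilon:=\sup\big\{\|R\{H(u+x)-A\}P\|:\ x=Px,\ \|x\|_2\le\lambda\big\}\prec h^{1/4},
$$
so we may also require $\epsilon\le1/2$.

Put $d=RF(u-o)$. Then $d=RF(u)+RAo+O_2(h^{1/4})$ and $\|o\|_2+2\|d\|_2\le\lambda$. On $V$, the map $x\mapsto x+RF(u-o+x)$ has derivative $R(A-H)$. It is thus an $\epsilon$-contraction of the ball of radius $2\|d\|_2$ into itself. Its fixed point satisfies $x=d+O_2(h^{1/4})$.

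At $\widehat u=u-o+x$, the score along $V$ vanishes and $H(\widehat u)$ is positive definite on $V$. By concavity, $\widehat u$ is the unique maximizer.

Now (A7) follows from (A15) and $z^\top(u_2+u_3)\prec h^{1/4}\|z\|_2$. It implies the first bound in (A8), and the choice $z=Pe_i$ gives the second. Then (A12) gives (A9).

Finally, $\widehat\Lambda=\int_0^\cdot d\widehat\Lambda^0/(1+\widehat m)$, where $\widehat m$ is defined like $m$ with $\widehat u$ in place of $u$. Since $\widehat u-u=O_2(1)$, (A14) gives $\widehat m(t)\prec n^{-1/2}+h$. By (I4),
$$
\|\widehat\Lambda-\Lambda\|_\infty\lesssim\|\widehat\Lambda^0-\Lambda\|_\infty+\int|\widehat m|\,d\Lambda .
$$
This proves the last bound in (A8). ∎

### A.4 Dependence of the bias on the law

Put $\|\theta-\theta'\|=\|\eta-\eta'\|_\infty+\|\Lambda-\Lambda'\|_\infty+\max_i\|G_i-G_i'\|_\infty$.

**Lemma A.4.**

*(a) For admissible $\theta$ and $\theta'$,*
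$$
\|w-w'\|_\infty+\|A-A'\|+\|R-R'\|\lesssim\|\theta-\theta'\|,\qquad\|b-b'\|_2\lesssim\sqrt n\,h\,\|\theta-\theta'\| .
$$

*(b) Fix the $G_i$ and a continuous $\Lambda$, and let $\dot b$ be the Jacobian of $\eta\mapsto b$. For $\|x\|_\infty\le1$,*
$$
\|b(\eta+x)-b(\eta)-\dot bx\|_2\lesssim\sqrt n\,h\,\|x\|_\infty^2,\qquad\|\dot b+R\operatorname{diag}(\dot wb)\|\lesssim h .
$$

*Proof.* Write $b=R\Theta r$. Both $A$ and $\Theta$ have the form
$$
\operatorname{diag}\Big(\int\psi\,d\Lambda\Big)-\int\frac{y\psi^\top}{S}\,d\Lambda, \tag{A16}
$$
with $\psi=y$ for $A$ and $\psi=y(e^\eta\Lambda-\frac12)$ for $\Theta$. Each $\psi_i$ is bounded, has bounded variation and is Lipschitz in $\theta$. It depends on $\eta$ only through $\eta_i$, with two bounded derivatives.

Consider the difference of (A16) between two laws, or its first or second derivative in the direction $x$. Let $\lambda$ be $\|\theta-\theta'\|$, $\|x\|_\infty$ or $\|x\|_\infty^2$, respectively. In each case we obtain a diagonal matrix with entries $O(\lambda)$ plus a matrix with entries $O(\lambda/n)$; for the difference, use (I4). The operator norm is therefore $O(\lambda)$.

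By $R-R'=R(A'-A)R'$ and (A1), the corresponding difference or derivative of $R$ has norm $O(\lambda)$ and diagonal entries $O(h\lambda)$. The product rule gives (a) and the first part of (b).

For the last claim, let $\partial$ denote the derivative in the direction $x$. Then
$$
\dot bx=-R(\partial A)b+R(\partial\Theta)r+R\Theta\,\partial r .
$$
The derivative of the second term in (A16) has entries $O\{(|x_i|+|x_j|+\|x\|_1/n)/n\}$, and hence norm $O(\|x\|_2/\sqrt n)$. The derivative of the first term is diagonal with entries $O(|x_i|)$, and for $A$ it equals $\operatorname{diag}(\dot wx)$. Thus $(\partial A)b-\dot wbx$ and $(\partial\Theta)r$ have norm $O(h\|x\|_2)$.

Also $\partial r$ equals $-(R\circ R)(\dot wx)$ plus a vector with entries $O(h\|x\|_2/\sqrt n)$. By (A1), $\|\partial r\|_2\lesssim h\|x\|_2$. ∎

### A.5 Proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.3

**Proof of (2).** By (A1) and (C4),
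$$
\|b\|_\infty^2\lesssim\frac{\sqrt n\,h^{3/2}}{\sqrt n\,h}=\sqrt h,\qquad\|b\|_4^2\le\|b\|_\infty\|b\|_2\lesssim1 .
$$
So (A5) holds, and Proposition A.3 applies to each $M\in\mathcal M_n$ with $o=o_M$. Here $\widehat u+o=\mathbf X_M(\widetilde\beta_M-\beta^\circ_M)$, where $\widetilde\beta_M$ is the refit on $M$.

Only finitely many absolute exponents $c$ occur in the argument, and $\rho\le n^{-1/16}+n^{-2\varepsilon}$. Choose $\nu=\nu(\varepsilon)$ so small that $n^{2c\nu}(\rho+n^{-\varepsilon})\to0$ for all of them. Since $|\mathcal M_n|\le e^{n^\nu}$, (A4) makes the bounds below simultaneous in $M$, with probability tending to one.

Take $z=\mathbf X_M(\mathbf X_M^\top\mathbf X_M)^{-1}a_M/\sigma_M$. Then $\|z\|_2\asymp1$ and $Rz=x_M/\sigma_M$. Formula (A7) gives the first statement in (2).

Adding a constant to all predictors does not change the fitted survival functions. The bootstrap law is therefore $\widehat\theta=(\eta+\widehat u,\widehat\Lambda,\widehat G_1,\dots,\widehat G_n)$, with $\widehat\Lambda$ as in Proposition A.3. The original event times are distinct almost surely, so $\widehat\Lambda$ has jumps $O(1/n)$ on $\Omega$. By (A8) and (C3), $\widehat\theta$ is admissible with probability tending to one, and $\|\widehat\theta-\theta\|\to_p0$. Let $\widehat b,\widehat w,\widehat R,\widehat\sigma$ be the population quantities under $\widehat\theta$.

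We have $\sqrt n\,h\|\widehat u\|_\infty^2\prec\sqrt n\,h^2+\kappa_n\|b\|_\infty\lesssim\rho$ and $\sqrt n\,h\|\widehat\Lambda-\Lambda\|_\infty\prec\rho$. Lemma A.4 and (C3) therefore give
$$
\widehat b-b=\dot b(\widehat u-b)-R(\dot wb^2)+e,\qquad\|e\|_2=o_p(1). \tag{A17}
$$
All three terms on the right lie in $V$. With probability tending to one, the last two have bounded Euclidean norm. They then have sup norm $O(\sqrt h)$ and $\ell_4$ norm $O(h^{1/4})$.

For the first term, $\|\dot b\|\lesssim\|b\|_\infty+h$. Applying (A8) to the nonrandom vectors $\dot b^\top z$ and $\dot b^\top Pe_i$ gives
$$
z^\top\dot b(\widehat u-b)\prec h^{1/4},\qquad\|\dot b(\widehat u-b)\|_\infty\prec\sqrt h\,(\|b\|_\infty+h).
$$
In particular, $\|\dot b(\widehat u-b)\|_4^2\prec\sqrt n\,h(\|b\|_\infty+h)^2\lesssim h^{1/4}$. We conclude that, uniformly in $M$ and with probability tending to one,
$$
\|\widehat b-b\|_\infty\lesssim\sqrt h,\qquad\|\widehat b-b\|_4=o(1),\qquad z^\top(\widehat b-b)=-D_M+o(1). \tag{A18}
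$$
Thus $\widehat\theta$ satisfies (A5). By Hölder's inequality and Lemma A.4(a), also $\|\widehat R(\widehat w\widehat b^2)-R(wb^2)\|_2\to_p0$.

Now condition on the data, and apply Proposition A.3 under $\widehat\theta$ with $M=\widehat M$ and $o=0$. Since its bounds are uniform over admissible laws,
$$
Q_n^*=z^\top\widehat RU^*+B_{\widehat M}-D_{\widehat M}+o_{\mathbb P^*}(1)
$$
in probability. Since $z^\top\widehat Rz\to_p1$, (A3) shows that the first term is conditionally asymptotically standard normal. This proves (2).

**Proof of Theorem 3.1.** Here $\omega_n=0$, and $L_M\Rightarrow N(0,1)$ by (A3). The two approximations follow from (2). The Kolmogorov distance between $N(0,1)$ and $N(D,1)$ is $2\Phi(|D|/2)-1$. The last claim follows from (1). ∎

**Proof of Corollary 3.2.** By (2),
$$
q_\alpha/\sigma_{\widehat M}=B_{\widehat M}-D_{\widehat M}+z_\alpha+o_p(1). \tag{A19}
$$
By (A9), $\widehat{\rm se}/\sigma_M\to_p1$. Up to $o_p(1)$ terms, the Wald, percentile and basic intervals thus cover when $|L_M+B_M|$, $|L_M+2B_M-D_M|$ and $|L_M+D_M|$, respectively, are at most $z_{1-\alpha/2}$.

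For the studentized interval, apply (A9) under both laws, together with (A8), (A18) and Lemma A.4(a). Each of $\widehat{\rm se}/\sigma_M$, $\widehat{\rm se}^*/\widehat\sigma$ and $\widehat\sigma/\sigma_M$ differs from one by at most
$$
C\|b\|_\infty+C\max_i\|\widehat G_i-G_i\|_\infty+O_\prec(\sqrt h).
$$
By (A8), $|Q_n|$ and $|Q_n^*|$ are at most $C\sqrt n\,h+O_\prec(1)$. The product of these two bounds tends to zero, because $\kappa_n\to0$, $\sqrt n\,h^{3/2}\le n^{-\varepsilon}$ and (C3) holds. Studentization therefore changes $Q_n$ and $Q_n^*$ by negligible amounts, and the studentized and basic intervals have the same limiting coverage. This argument is uniform over $\mathcal M_n$. ∎

**Proof of Theorem 3.3.** By (2) and (A19), the event $\{a^\top(\widetilde\beta-\beta^\circ)\le q_\alpha\}$ has the form $\{L_{\widehat M}+D_{\widehat M}\le z_\alpha+o_p(1)\}$. This proves (a).

For (b), let $M\subseteq M'$ contain the support of $a$. Then $x_{M'}^\top Ax_M=\sigma_M^2$, which gives a variance identity of the type used by Hausman (1978):
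$$
(x_{M'}-x_M)^\top A(x_{M'}-x_M)=\sigma_{M'}^2-\sigma_M^2. \tag{A20}
$$
Let $\iota_n$ be the maximum in (3). By (A20) and the sub-Gaussian bound for $U$,
$$
\max_M|(x_M-x_{M_0})^\top U|=O_p\big(\sigma_{M_0}\sqrt{\iota_n\log|\mathcal M_n|}\big).
$$
Since $a$ vanishes outside $M$, we have $x_{M\cup M^\circ}^\top Ao_M=0$. Hence
$$
|x_M^\top Ao_M|=|(x_M-x_{M\cup M^\circ})^\top Ao_M|\lesssim\sigma_{M_0}\sqrt{\iota_n}\,\|o_M\|_2 .
$$
Both bounds are of smaller order than $\sigma_{M_0}$ by (3). Moreover, either $\mathcal M_n=\{M_0\}$, or $\omega_n\ge\log2$ and hence $\iota_n\to0$. In both cases $\sigma_M/\sigma_{M_0}\to1$ uniformly.

Therefore $L_{\widehat M}=x_{M_0}^\top U/\sigma_{M_0}+o_p(1)\Rightarrow N(0,1)$. Also $D_{\widehat M}\to_p0$ by (1). The studentized interval is handled as in the previous proof. ∎

### A.6 Proof of Corollary 4.2

Let $\mathcal M_n=\{M\supseteq M_0:|M\setminus M_0|\le d_n\}$, so that $\log|\mathcal M_n|\le n^{\nu'}$. We verify the conditions of Theorem 3.3(b), with $\varepsilon/2$ in place of $\varepsilon$, on a set of designs whose probability tends to one. Take $\nu'<\min\{\nu(\varepsilon/2),\varepsilon,1/5\}$.

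*Leverage.* Put $h=Cn^{-1/4-\varepsilon}$. Every set $M\cup M^\circ$ has $O(nh)$ elements. The standard net bounds for sub-Gaussian matrices (Vershynin, 2018, Chapter 4) show that, with probability $1-O(ne^{-n^{3/4-\varepsilon}})$, its centered and uncentered Gram matrices have eigenvalues of order $n$, its rows have norm $O(\sqrt{nh})$, and their mean has bounded norm. A union bound makes this simultaneous in $M$. This gives (C2), (C3) and $\omega_n\lesssim n^{\nu'}$.

*Bias.* We use a leave-one-out argument in the manner of El Karoui et al. (2013). Fix $M$, and let $\mathbf X$ be its uncentered design, with rows $X_j^\top$ and mean $\bar X$. Since $A\mathbf 1=0$ and $\mathbf 1^\top\phi=0$,
$$
I=\mathbf X^\top A\mathbf X,\qquad b_j=(X_j-\bar X)^\top v,\qquad v=I^{-1}\mathbf X^\top\phi,\qquad\|v\|_2\lesssim h .
$$
Fix $i$. Let a prime denote the quantities obtained by setting $X_i=0$, $\eta_i=0$ and $G_i\equiv1$. They satisfy the same bounds and are independent of $X_i$.

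Since $\|\mathbf X^\top y\|_2\lesssim n$ and $|S-S'|\lesssim1$,
$$
I-I'=w_iX_iX_i^\top+E,\qquad\|E\|\lesssim\sqrt{nh}.
$$
For $j\ne i$, the resolvent identity and $\bar X-\bar X'=X_i/n$ give
$$
|r_j-r_j'|\lesssim h\,|(X_j-\bar X)^\top I^{-1}X_i|+h^{3/2}/\sqrt n+h/n .
$$
The right side has Euclidean norm $O(h^{3/2})$ over $j$. Including $j=i$, we get $\|r-r'\|_2\lesssim h$.

The matrix $\Theta-\Theta'$ has $(i,i)$ entry $O(1)$. Its other entries in row and column $i$ are $O(1/n)$, and the rest are $O(n^{-2})$. Since $\phi=\Theta r$, it follows that $\|\phi-\phi'\|_2\lesssim h$ and $\|\mathbf X^\top\phi-\mathbf X'^\top\phi'\|_2\lesssim\sqrt n\,h$. From
$$
v-v'=I^{-1}\{\mathbf X^\top\phi-\mathbf X'^\top\phi'-(I-I')v'\}
$$
we obtain $|X_i^\top(v-v')|\lesssim h^{3/2}+h|X_i^\top v'|$.

Given the other rows, $X_i^\top v'$ is sub-Gaussian with parameter $C\|v'\|_2$. A union bound over $i$ and $M$ gives
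$$
\max_M\|b_M\|_\infty\lesssim h\sqrt{\log(n|\mathcal M_n|)}
$$
with probability tending to one. Hence $\kappa_n\lesssim n^{\nu'-2\varepsilon}\to0$.

*Condition (3).* Let $A^0$ and $x^0$ be $A$ and $x_{M_0}$ computed with the predictors $\eta_i^0=X_{i,M_0}^\top\beta^\circ_{M_0}$. By assumption 1, they are independent of every column $\mathbf X^{(j)}$ with $j\notin M_0$.

By assumption 2, $\|\eta-\eta^0\|_\infty\lesssim n^{\nu'-1/2}$ with probability tending to one. Lemma A.4(a) then gives $\|Ax_{M_0}-A^0x^0\|_2\lesssim n^{\nu'-1/2}\sigma_{M_0}$. Combining this with the sub-Gaussian bound for $\mathbf X^{(j)\top}A^0x^0$ yields
$$
\max_{j\notin M_0}|\mathbf X^{(j)\top}Ax_{M_0}|\lesssim n^{\nu'}\sigma_{M_0}.
$$
For $M'=M\cup M^\circ$, (A20) gives $\sigma_{M'}^2-\sigma_{M_0}^2=e^\top I_{M'}^{-1}e$, where $e=a_{M'}-\mathbf X_{M'}^\top Ax_{M_0}$. The vector $e$ vanishes on $M_0$ and has at most $2d_n$ other entries. Thus $\iota_n\lesssim n^{3\nu'-1}$ and $\omega_n\iota_n\lesssim n^{4\nu'-1}\to0$.

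Theorem 3.3(b) now applies along every sequence of designs in the stated set. Averaging over the design proves the corollary. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41, 802–837.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 514–560.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* 39, 3092–3120.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.

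El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Higgins, A. and Jochmans, K. (2024). Bootstrap inference for fixed-effect models. *Econometrica* 92, 411–427.

Hjort, N. L. (1985). Bootstrapping Cox's regression model. Technical Report 21, Laboratory for Computational Statistics, Stanford University.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* 41, 1142–1165.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

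Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17, 382–400.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Sauermann, W. (1989). Bootstrapping the maximum likelihood estimator in high-dimensional log-linear models. *Ann. Statist.* 17, 1198–1216.

Schemet, L. and Friedrich-Welz, S. (2026). Wild bootstrap and Efron's bootstrap for debiased Cox regression. arXiv:2608.24230.

Schemet, L., Groll, A. and Friedrich-Welz, S. (2026a). Model-based bootstrap inference for Cox models after Lasso selection. arXiv:2608.18893.

Schemet, L., Groll, A. and Friedrich-Welz, S. (2026b). Selection instability and coefficient uncertainty in Cox modelling after Lasso selection. arXiv:2611.04765.

Tibshirani, R. (1997). The lasso method for variable selection in the Cox model. *Stat. Med.* 16, 385–395.

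Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. *Scand. J. Stat.* 50, 550–571.

Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statist. Sci.* 36, 562–577.
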